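# EXISTENCE OF LOCAL ROBUST EFFICIENT POINTS UNDER VARIABLE ORDERING STRUCTURES: A COMPLETE CRITERION FOR SEMIALGEBRAIC OBJECTIVES WITH FINITE FIBERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which vector optimization problems with compact feasible set have a local robust efficient point for every ordering map with closed graph and pointed convex cones as values. We give a necessary and sufficient condition for continuous semialgebraic objectives with finite fibers, and hence for all compact semialgebraic outcome sets. It is an arithmetic condition on finitely many Euler characteristics, and the points it provides are also sharp. The same condition characterizes the compact semialgebraic sets on which every continuous variational inequality with the Mordukhovich normal cone is solvable. In dimension at least three, a polyhedral body with connected interior has this property if and only if it is convex. The $p\times q$ matrices of rank at most $r$ in the Frobenius unit ball, where $1\le r<p\le q$, have it if and only if $r(p-r)$ is even. If infinite fibers are allowed, the property is undecidable for four criteria.

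**Keywords:** vector optimization · variable ordering structure · robust efficiency · existence of solutions · Mordukhovich normal cone

**Mathematics Subject Classification (2020):** 90C29 · 49J53 · 49J40 · 14P10

## 1 Introduction

When the ordering cone of a vector optimization problem changes from point to point, domination need not be transitive, and compactness no longer guarantees a solution. The cone may depend on the outcome, as in [10], or on the decision, as in [9]. In the second setting, Florea [11] introduced sharp and robust local efficiency and proved necessary optimality conditions for both. Here we study when such points exist.

A local solution exists if the cones admit a utility function to be minimized (see [2] for such functions). The alternative is a fixed point argument, which restricts the problem and leaves the ordering free. Our aim is to find exactly the problems that are solvable for *every* ordering. For a compact outcome set $S\subset\mathbb R^m$, we show that this is equivalent to the solvability of

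$$0\in \ell(x)+N(S,x),\qquad x\in S, \tag{1.1}$$

for every continuous $\ell:S\to\mathbb R^m$, where $N$ is the Mordukhovich normal cone.

For convex $S$, (1.1) is solvable by the Hartman–Stampacchia theorem [13]. Its extensions to nonconvex sets use larger normal cones, mainly that of Clarke [1, 5, 6, 8]. The closest result is due to Cornet and Czarnecki [6, 7]: on a compact connected epi-Lipschitzian set, the Clarke version of (1.1) is always solvable if and only if the Euler characteristic is nonzero. Schofield [20] used the same invariant for preferences on manifolds. It is known that the Mordukhovich cone cannot simply be substituted in equilibrium theorems of this type (see the discussions in [8, 18]). We know of no characterization for this cone, even among polyhedra.

Our main result, Theorem 4.3, gives one for every compact semialgebraic set, with no regularity assumption. It also covers orderings that depend on the decision, provided that the objective is continuous, semialgebraic and has finite fibers. The answer differs substantially from the one for the Clarke cone. It is not topological, it changes between two and three criteria, and it can depend on a congruence.

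Section 2 reduces the existence question to an inclusion like (1.1), and Section 3 collects the topological tools. The criterion is proved in Section 4 and evaluated for several classes of sets in Section 5. Section 6 contains two impossibility results for general objectives.

## 2 Efficiency notions and the existence property

All spaces are Euclidean. We write $D(y,r)$ for a closed ball, $K^*$ for the positive dual of a cone $K$, and $\chi$ for the Euler characteristic. The symbols $\widehat N_\varepsilon$ and $N$ denote the set of $\varepsilon$-normals and the Mordukhovich normal cone [19].

Throughout, $S\subset\mathbb R^n$ is nonempty and compact and $f:S\to\mathbb R^m$ is continuous. An *ordering map* is a set-valued map $K$ from an open neighborhood of $S$ to $\mathbb R^m$, with relatively closed graph, whose values are closed convex pointed cones different from $\{0\}$. The following notions come from [9, 11].

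**Definition 2.1** *A point $\bar x\in S$ is*

*(i) local weakly nondominated if, for some neighborhood $U$ of $\bar x$, one has $f(\bar x)-f(x)\notin\operatorname{int}K(x)$ for all $x\in S\cap U$;*

*(ii) local robust efficient if, for some neighborhood $U$ of $\bar x$, one has $f(\bar x)-f(x)\notin K(z)\setminus\{0\}$ for all $x\in S\cap U$ and $z\in U$.*

**Definition 2.2** *The pair $(S,f)$ has property (E) if it has a local robust efficient point for every ordering map. A set $S\subset\mathbb R^m$ has (E) if $(S,\mathrm{id})$ has it.*

The case $f=\mathrm{id}$ is the model of [10]. There $S$ is the outcome set of a problem with any number of decision variables.

For $\varepsilon>0$ and $x\in S$, let $\Lambda_\varepsilon(x)$ be the set of $\lambda\in\mathbb R^m$ such that

$$\langle\lambda,f(u)-f(x)\rangle\ge-\varepsilon\|f(u)-f(x)\|\quad\text{for all }u\in S\text{ near }x.$$

Put

$$\Lambda(x):=\{\lim\lambda_k\mid \lambda_k\in\Lambda_{\varepsilon_k}(x_k),\ x_k\to x,\ \varepsilon_k\downarrow0\}.$$

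The map $\Lambda$ has closed graph, and its values are cones containing $0$. If $f=\mathrm{id}$, then $\Lambda_\varepsilon(x)\subset-\widehat N_\varepsilon(S,x)\subset\Lambda_{2\varepsilon}(x)$, so $\Lambda(x)=-N(S,x)$.

**Proposition 2.3** *The following assertions are equivalent:*

*(i) $(S,f)$ has (E);*

*(ii) there is a local weakly nondominated point for every ordering map of the form*

$$K(x)=\{v\mid\langle\ell(x),v\rangle\ge\varepsilon\|v\|\}, \tag{2.1}$$

*where $\ell$ is polynomial and $0<\varepsilon<\min_S\|\ell\|$;*

*(iii) for every continuous $\ell:S\to\mathbb R^m$ there is $x\in S$ with $\ell(x)\in\Lambda(x)$;*

*(iv) for every ordering map $K$ there are $\bar x\in S$, $\alpha>0$ and a neighborhood $U$ of $\bar x$ such that*

$$d(f(x)-f(\bar x),-K(z))\ge\alpha\|f(x)-f(\bar x)\|\quad\text{for all }x\in S\cap U,\ z\in U. \tag{2.2}$$

**Proof.** The implications (iv)⇒(i)⇒(ii) are immediate.

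(ii)⇒(iii). Suppose that the graph of a continuous $\ell$ misses the closed graph of $\Lambda$. By uniform approximation we may take $\ell$ polynomial. It has no zero on $S$. By compactness there is $\varepsilon\in(0,\min_S\|\ell\|)$ such that $\ell(x)\notin\Lambda_{2\varepsilon}(x)$ for all $x\in S$.

Thus, arbitrarily close to any $\bar x\in S$, there are points $x\in S$ for which $v=f(\bar x)-f(x)$ satisfies $\langle\ell(\bar x),v\rangle>2\varepsilon\|v\|$. For $x$ close enough, $\langle\ell(x),v\rangle>\varepsilon\|v\|$. So (2.1) has no local weakly nondominated point.

(iii)⇒(iv). For $x\in S$, pointedness gives $\lambda_x$ with $\langle\lambda_x,v\rangle\ge2\|v\|$ on $K(x)$. Since the graph of $K$ is closed, $\langle\lambda_x,v\rangle\ge\|v\|$ on $K(z)$ for $z$ near $x$. A partition of unity yields a continuous $\ell$ on a neighborhood of $S$ with $\langle\ell(z),v\rangle\ge\|v\|$ for $v\in K(z)$.

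By (iii) there are $\bar x\in S$ and $\lambda\in\Lambda_{1/4}(\bar x)$ with $\|\lambda-\ell(\bar x)\|<1/2$. Take $x\in S$ and $z$ near $\bar x$, let $v\in K(z)$, and put $w=f(x)-f(\bar x)$. Then

$$\|\lambda\|\,\|w+v\|\ge-\tfrac14\|w\|+\tfrac12\|v\|\ge\tfrac14\|w\|-\tfrac12\|w+v\|.$$

This proves (2.2) with $\alpha=(4\|\lambda\|+2)^{-1}$. □

**Remark 2.4** For $f=\mathrm{id}$, assertion (iii) is the solvability of (1.1), and (2.2) makes $\bar x$ a $\psi$-sharp local nondominated point in the sense of [11], with $\psi(t)=t$. If $f$ is semialgebraic with finite fibers, the Łojasiewicz inequality bounds the right-hand side of (2.2) below by $c\|x-\bar x\|^q$ near $\bar x$, for some $c,q>0$. We then have sharpness with $\psi(t)=t^q$.

## 3 Tools of stratified Morse theory

We use standard facts on semialgebraic sets from [3]. A *stratification* of a compact semialgebraic set $A\subset\mathbb R^m$ will mean a finite Whitney stratification by connected smooth semialgebraic manifolds, satisfying the frontier condition. One can always be chosen compatible with finitely many given semialgebraic subsets.

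Let $y$ belong to a stratum $M$. A vector $\lambda\perp T_yM$ is *nondegenerate* if it is not a limit of vectors normal to other strata at points tending to $y$. By Whitney's condition (a), every such limit is normal to $M$.

**Definition 3.1** *The normal Morse index of $A$ at $y$, for a nondegenerate vector $\lambda$, is*

$$\mu(A;y,\lambda):=1-\chi\big(\{u\in A\cap D(y,r)\mid u-y\perp T_yM,\ \langle\lambda,u-y\rangle=-\delta\}\big),$$

*where $0<\delta\ll r\ll1$. The set in this formula is the lower half-link.*

The index is well defined and locally constant on the nondegenerate pairs $(y,\lambda)$ over $M$. It is invariant under smooth changes of coordinates, with $\lambda$ treated as a covector, and it is multiplicative for products (see [12, Part I] and [17, Chapter IX]). It equals $1$ if $M$ is open in $A$.

Let $g:A\to\mathbb R^m$ be continuous. A point $y\in M$ is *singular* for $g$ if $g(y)\perp T_yM$. For an isolated singular point, $\operatorname{ind}(g,y)$ denotes the Poincaré–Hopf index of the component of $g|_M$ tangent to $M$. Every zero-dimensional stratum is singular and has index $1$.

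**Theorem 3.2** (Kashiwara [16]; see [17, Section 9.5]) *Suppose that $g$ has finitely many singular points and is nondegenerate at each of them. Then*

$$\chi(A)=\sum_{y\text{ singular}}\operatorname{ind}(g,y)\,\mu(A;y,g(y)).$$

In those references, the right-hand side appears as the intersection number of the graph of $g$ with the characteristic cycle of $A$. Near a nondegenerate pair, this cycle is the conormal bundle of the stratum with multiplicity $\mu$.

We also need a form of Hopf's theorem.

**Lemma 3.3** *Let $M$ be a connected smooth manifold of positive dimension without boundary, and let $w$ be a continuous tangent field with finitely many zeros. Suppose that the sum of their indices is $n_1+\dots+n_p$, where $p\ge0$ and $n_j=\pm1$. Then $w$ can be changed on a compact set so that its zeros are $p$ distinct points $y_j$, of indices $n_j$. If $\dim M\ge2$, the points $y_j$ can be prescribed.*

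**Proof.** Let $\dim M\ge2$. Choose a closed coordinate ball containing the zeros of $w$ and the points $y_j$ in its interior. On a small ball around each $y_j$, prescribe a linear field of index $n_j$. The remaining part of the large ball is connected, and the total degree on its boundary is zero. Hopf's extension theorem [15, Chapter 5] gives an extension without zeros there.

If $M$ is an open arc, let $s_-$ and $s_+$ be the signs of $w$ near its ends. The sum of the indices is $(s_+-s_-)/2$. Hence the $n_j$ can be arranged alternately, starting with $-s_-$, and realized by successive sign changes. On a circle the sum is zero, and the same construction applies. □

## 4 Existence conditions for objectives with finite fibers

In this section $S$ and $f$ are semialgebraic, and every fiber of $f$ is finite. We consider finite partitions $\mathcal C$ of $S$ into semialgebraic sets, called *cells*, such that for each $\tau\in\mathcal C$:

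**(A1)** $\operatorname{cl}\tau$ is a union of cells, and $f$ is injective on $\operatorname{cl}\tau$;

**(A2)** the sets $f(\sigma)$, for $\sigma\subset\operatorname{cl}\tau$, form a stratification of $f(\operatorname{cl}\tau)$.

Cells need not be contractible. For $f=\mathrm{id}$, any stratification of $S$ has these properties. Put

$$\mathcal N_\sigma:=\{(x,\lambda)\mid x\in\sigma,\ \lambda\perp T_{f(x)}f(\sigma)\},\qquad \mathcal N:=\bigcup_{\sigma\in\mathcal C}\mathcal N_\sigma .$$

Each $\mathcal N_\sigma$ is semialgebraic of dimension $m$, and $\mathcal N$ is closed by Whitney's condition (a). A pair in $\mathcal N$ is *degenerate* if it belongs to $\operatorname{cl}\mathcal N_\tau\setminus\mathcal N_\tau$ for some $\tau$. The degenerate pairs form a closed set of dimension less than $m$.

**Lemma 4.1** *The graph of $\Lambda$ is semialgebraic and contained in $\mathcal N$. If $(x,\lambda)$ is nondegenerate and $\lambda\in\Lambda(x)$, then the points $x_k$ in the definition of $\Lambda(x)$ eventually belong to the cell of $x$.*

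**Proof.** Semialgebraicity follows from the Tarski–Seidenberg theorem. Let $\lambda_k\in\Lambda_{\varepsilon_k}(x_k)$ with $x_k\in\tau$. Testing along curves in $f(\tau)$ shows that the tangential component of $\lambda_k$ has norm at most $\varepsilon_k$. Therefore the limit $(x,\lambda)$ lies in $\operatorname{cl}\mathcal N_\tau$ whenever $\tau$ contains infinitely many $x_k$. Both remaining assertions follow. □

To a nondegenerate pair $(x,\lambda)$ we associate the *index vector* $\mu(x,\lambda)\in\mathbb Z^{\mathcal C}$ given by

$$\mu_\tau(x,\lambda):=\begin{cases}\mu(f(\operatorname{cl}\tau);f(x),\lambda),&\text{if }x\in\operatorname{cl}\tau,\\0,&\text{otherwise.}\end{cases}$$

These vectors are triangular: if $x\in\sigma$, then $\mu_\sigma=1$, and all other nonzero coordinates correspond to cells of larger dimension.

We call a nondegenerate pair *free* if $\lambda\notin\Lambda(x)$. The free pairs over $\sigma$ form an open subset of $\mathcal N_\sigma$. Define

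$$I(x):=\{\mu(x,\lambda)\mid(x,\lambda)\text{ is free}\},\qquad I_\sigma:=\bigcup_{x\in\sigma}I(x).$$

The sets $I_\sigma$ are finite, because $\mu$ is locally constant on a semialgebraic set. For each $a\in I_\sigma$, the set $\{x\in\sigma\mid a\in I(x)\}$ is semialgebraic and open in $\sigma$. The partition is *adapted* if, in addition,

**(A3)** $I(x)$ is constant along every one-dimensional cell.

**Lemma 4.2** *An adapted partition exists.*

**Proof.** By Hardt triviality, $f(S)$ has a semialgebraic triangulation such that the preimage of each open simplex $\Delta$ is covered by finitely many continuous semialgebraic sections of $f$ over $\Delta$. The cluster set of such a section at $y\in\operatorname{cl}\Delta$ is a decreasing intersection of nonempty compact connected sets. It is thus connected, and it lies in the finite set $f^{-1}(y)$. So each section extends continuously to $\operatorname{cl}\Delta$. It follows that $S$ is a finite union of compact semialgebraic sets $S_i$ on which $f$ is injective.

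Stratify $f(S)$ compatibly with all the sets $f(S_i\cap S_j)$, including those with $i=j$. Take as cells the sets $S_i\cap f^{-1}(M)$, where $M\subset f(S_i)$ is a stratum. If two of them, coming from $S_i$ and $S_j$, meet, then they lie over the same stratum $M\subset f(S_i\cap S_j)$ and coincide. This gives (A1) and (A2).

Finally, cut each one-dimensional cell at the finitely many points where $I(x)$ is not locally constant. This preserves (A1) and (A2). At the other points of the cell it changes neither the free pairs nor the coordinates $\mu_\tau$ with $\dim\tau\ge2$. Hence (A3) holds. □

Fix any adapted partition. Let $\boldsymbol\chi:=(\chi(\operatorname{cl}\tau))_{\tau\in\mathcal C}$, and let $G$ be the subgroup of $\mathbb Z^{\mathcal C}$ generated by the sets $I_\sigma$ with $\dim\sigma\ge1$. We can now state the main result.

**Theorem 4.3** *Let $S$ be nonempty, compact and semialgebraic, and let $f:S\to\mathbb R^m$ be continuous and semialgebraic with finite fibers. Then $(S,f)$ has (E) if and only if*

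$$\boldsymbol\chi\notin G+\sum_{\dim\sigma=0}I_\sigma. \tag{4.1}$$

*If (4.1) holds, every ordering map has a point satisfying (2.2). If it fails, some ordering map of the form (2.1) has no local weakly nondominated point. For $f=\mathrm{id}$, condition (4.1) is necessary and sufficient for (1.1) to be solvable for every continuous $\ell$.*

The sum in (4.1) is a Minkowski sum, so it is empty if one of its terms is empty.

**Proof.** By Proposition 2.3, it suffices to show that (4.1) fails exactly when some continuous $\ell$ satisfies

$$\ell(x)\notin\Lambda(x)\quad\text{for all }x\in S. \tag{4.2}$$

Call $x$ singular for $\ell$ if $(x,\ell(x))\in\mathcal N$. We identify each closed cell with its image under $f$, so that the index of an isolated singular point is defined.

*Suppose that (4.2) holds.* We may take $\ell$ polynomial. Consider the semialgebraic map $(x,\lambda)\mapsto\lambda-\ell(x)$ from $\mathcal N$ to $\mathbb R^m$. By the dimension bounds above, its fiber over almost every $c$ is finite and contains no degenerate pair. Replace $\ell$ by $\ell+c$ for such a $c$, small enough to preserve (4.2). Now $\ell$ has finitely many singular points, and all the corresponding pairs are free. Applying Theorem 3.2 to every closed cell gives

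$$\boldsymbol\chi=\sum_{x\text{ singular}}\operatorname{ind}(\ell,x)\,\mu(x,\ell(x)). \tag{4.3}$$

Each zero-dimensional cell $\sigma$ contributes one element of $I_\sigma$, and all other terms lie in $G$. Hence (4.1) fails.

*Suppose that (4.1) fails.* We can write

$$\boldsymbol\chi=\sum_j n_ja_j,\qquad a_j\in I_{\sigma_j},\quad n_j=\pm1, \tag{4.4}$$

where each zero-dimensional cell occurs exactly once among the $\sigma_j$, with $n_j=1$. Other cells may be repeated or absent.

We construct $\ell$ one cell at a time, in order of increasing dimension. The union $X$ of the cells already treated is compact. We maintain the following property:

($*$) $\ell$ is continuous on $X$. Its singular points are distinct points $x_j\in\sigma_j$, one for each $j$ with $\sigma_j\subset X$. Each pair $(x_j,\ell(x_j))$ is free with index vector $a_j$, and $\operatorname{ind}(\ell,x_j)=n_j$.

On the zero-dimensional cells, ($*$) is obtained from the definition of $I_{\sigma_j}$. Let $\sigma$ be the next cell, with $\dim\sigma\ge1$. Extend $\ell$ continuously to $X\cup\sigma$, and decompose it on $\sigma$ as $w+\nu$, with $w$ tangent and $\nu$ normal.

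The zeros of $w$ do not accumulate at a point $x\in\operatorname{cl}\sigma\setminus\sigma$. Otherwise $(x,\ell(x))$ would be a degenerate pair in $\mathcal N$, contrary to ($*$). So the zero set of $w$ is compact. By smoothing and transversality, a change of $w$ on a compact subset of $\sigma$ makes this set finite.

Let $t$ be the sum of the indices of $w$. Since $\sigma$ is open in $\operatorname{cl}\sigma$, all its normal vectors are nondegenerate for $\operatorname{cl}\sigma$ and have normal Morse index $1$. Theorem 3.2 gives

$$\chi(\operatorname{cl}\sigma)=t+\sum_{\sigma_j\subset\operatorname{cl}\sigma\setminus\sigma}n_j(a_j)_\sigma .$$

Comparing this with the $\sigma$-coordinate of (4.4), we obtain

$$t=\sum_{\sigma_j=\sigma}n_j .$$

By Lemma 3.3, we can change $w$ on a compact set so that its zeros are distinct points $x_j$ of indices $n_j$, one for each $j$ with $\sigma_j=\sigma$. We can also ensure that $a_j\in I(x_j)$. If $\dim\sigma=1$, this follows from (A3). If $\dim\sigma\ge2$, we prescribe the $x_j$ in the nonempty open sets $\{x\in\sigma\mid a_j\in I(x)\}$.

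Choose free pairs $(x_j,\lambda_j)$ with index vectors $a_j$. Change the normal field $\nu$ on small compact neighborhoods of the $x_j$ so that $\nu(x_j)=\lambda_j$. This does not affect the singular points or their indices. All changes have compact support in $\sigma$, so ($*$) holds on $X\cup\sigma$.

After the last cell, (4.2) holds at the singular points because their pairs are free, and at all other points by Lemma 4.1. □

**Remark 4.4** Applying Hopf's theorem stratum by stratum is a familiar method for stratified vector fields (see [21]). Here singular points are allowed, and even created, provided that their normal components lie outside $\Lambda$. Condition (4.1) measures exactly how much freedom this leaves.

## 5 Existence conditions for particular outcome sets

In this section $f=\mathrm{id}$, and $(e_\sigma)$ denotes the standard basis of $\mathbb Z^{\mathcal C}$.

**Remark 5.1** Suppose that, in smooth coordinates near $x$, the set $S$ is the product of the cell of $x$ and a closed cone $C$. Then a nondegenerate pair $(x,\lambda)$ is free if and only if the covector $\lambda$ is negative somewhere on $C$. Indeed, if it is nonnegative on $C$, then $-\lambda$ is a Fréchet normal. Conversely, if $\lambda\in\Lambda(x)$, Lemma 4.1 allows us to test each direction of $C$ at the points $x_k$ and pass to the limit.

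A *polyhedral body* in $\mathbb R^m$ is a finite union of $m$-dimensional convex polytopes whose interior is connected. For these sets the Hartman–Stampacchia theorem has a converse.

**Theorem 5.2** *If $m\ge3$, a polyhedral body $S\subset\mathbb R^m$ has (E) if and only if it is convex.*

**Proof.** Convex sets have (E) by [13] and Proposition 2.3. Suppose that $S$ is not convex. Take as cells $O=\operatorname{int}S$ and the open simplices of a linear triangulation of the boundary. The partition is locally invariant under translations along each cell, so it is adapted. Along a cell of dimension $m-2$, the cone $C$ of Remark 5.1 is a union of plane sectors meeting only at the origin.

*Step 1: one of these sectors has angle greater than $\pi$.* We use the classical argument of Tietze and Nakajima. Suppose that there is no such sector, and let $Z$ be the union of the cells of dimension at most $m-3$. In a small ball around any point of $S\setminus Z$, the set $O$ has finitely many components, all convex.

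Join two points of $O$ by a polygonal path $\gamma$ in $O$ with vertices $c_0,\dots,c_p$. After a small perturbation of the vertices, all the triangles $[c_0,c_i,c_{i+1}]$ miss $Z$. The set of $t$ with $[c_0,\gamma(t)]\subset O$ is nonempty and open.

It is also closed. Suppose that a limit of such segments meets the boundary, first at $y$. Near $y$, a subsequence of the segments lies in one convex component $W$. Then $y$ lies strictly between a point of $W$ and a point of $\operatorname{cl}W$, so $y\in W$, a contradiction. Thus $[c_0,c_p]\subset S$ for a dense set of pairs of points of $S$, and $S$ is convex. This proves Step 1.

*Step 2: $e_O\in G$.* At a boundary cell, the degenerate vectors lie in finitely many proper subspaces of the normal space. Remark 5.1 therefore gives $I_\sigma\ne\emptyset$ for every boundary cell. For a cell $\phi$ of dimension $m-1$, the free vectors are the outward normals, and $I_\phi=\{e_\phi\}$.

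Let $\rho$ be the cell found in Step 1. For a nondegenerate $\lambda$ in its normal plane, $\mu_O=1-c(\lambda)$, where $c(\lambda)$ counts the components of the intersection of $C$ with the open half-circle $\{\|v\|=1,\ \langle\lambda,v\rangle<0\}$. Because of the large sector, $c(\lambda)\ge1$, so all these pairs are free.

We have $c=1$ when the half-circle lies in the large sector, and $c\ge2$ when it contains the closed complementary arc. As the half-circle rotates, $c$ gains one when the leading end enters $C$ and loses one when the trailing end leaves $C$. Hence both values $1$ and $2$ occur. The difference of the corresponding index vectors is $e_O$ plus a combination of vectors $e_\phi$. Since $\dim\rho=m-2\ge1$, we get $e_O\in G$.

*Step 3.* By triangularity and downward induction on dimension, $e_\sigma\in G$ for every cell of positive dimension. Choose $a_\sigma\in I_\sigma$ at each zero-dimensional cell. The coordinates of $\boldsymbol\chi-\sum a_\sigma$ at these cells vanish, so this vector lies in $G$. Thus (4.1) fails. □

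For example, an L-shaped union of two boxes in $\mathbb R^3$ carries a continuous ordering with no local weakly nondominated point. The Clarke version of (1.1) is nevertheless always solvable on it. With two criteria the situation is different, and no semialgebraicity is needed to see this.

**Proposition 5.3** *Every nonempty compact set $S\subset\mathbb R^2$ with connected complement has (E).*

**Proof.** We solve (1.1), assuming as we may that $\ell$ has no zero. By Borsuk's theorem on continuous logarithms, $-\ell/\|\ell\|=e^{i\theta}$ with $\theta$ continuous. Extend $\theta$ continuously to the plane.

Let $P\subset S$ be finite and nonempty. For all but finitely many $r'>0$, the union of the discs $D(p,r')$, $p\in P$, is bounded by disjoint Jordan curves made of circular arcs. Traverse an outer one counterclockwise. The angle of the outward normal is continuous on the arcs, jumps downward at the corners, and gains $2\pi$ per turn. The same is true of its difference with $\theta$, which must therefore take a value in $2\pi\mathbb Z$ on a closed arc. We obtain $z$ and $p\in P$ with

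$$d(z,P)=r',\qquad z-p=r'e^{i\theta(z)}.$$

Fix $r>0$, and let $P\to S$ in the Hausdorff metric and $r'\to r$. In the limit, $p$ is a nearest point of $S$ to $z$ and $z-p=re^{i\theta(z)}$. Hence $e^{i\theta(z)}$ is a Fréchet normal at $p$. Letting $r\downarrow0$ gives a solution of (1.1). □

The sets in the next result are all contractible, yet only some have (E).

**Theorem 5.4** *Let $1\le r<p\le q$, and let $S$ be the set of real $p\times q$ matrices of rank at most $r$ and Frobenius norm at most $1$. Then $S$ has (E) if and only if $r(p-r)$ is even.*

**Proof.** Take the cells

$$M_s=\{\operatorname{rank}X=s,\ \|X\|<1\}\quad(0\le s\le r),$$
$$L_s=\{\operatorname{rank}X=s,\ \|X\|=1\}\quad(1\le s\le r).$$

They are connected, and none has dimension one. Near a matrix of rank $s$, use the block decomposition given by its singular bases. Take as coordinates the Schur complement $W\in\mathbb R^{(p-s)\times(q-s)}$ and the other three blocks. If $s\ge1$, replace one diagonal entry of the invertible block by the norm. The rank is then $s+\operatorname{rank}W$. So each closed cell is locally a product of the given cell and a cone, and the partition is adapted.

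The normal covectors are $\langle Z,dW\rangle+t\,d\|X\|$, with $t=0$ on $M_s$. A matrix $Z$ is normal to the rank stratum at $W$ exactly when $Z^TW=0$ and $WZ^T=0$. It follows that nondegeneracy means that $t\ne0$ on $L_s$ and that $Z$ has full rank when $s<r$.

Let $b_{sj}$ be the index of the cone $\{\operatorname{rank}W\le j-s\}$ at $0$ for a full rank $Z$. It does not depend on $Z$, since invertible row and column operations act transitively on these matrices. We have $b_{ss}=1$, and we put $b_{sj}=0$ for $j<s$. Write $b_s=(b_{sj})_{j=0}^r$ and $b_s'=(b_{sj})_{j=1}^r$.

List the $M$-coordinates before the $L$-coordinates. By multiplicativity, the index vectors are

$$(b_s,0)\ \text{ on }M_s,\qquad (b_s,b_s')\ \text{ on }L_s\text{ if }t<0,\qquad (0,b_s')\ \text{ on }L_s\text{ if }t>0.$$

By Remark 5.1, every nondegenerate pair is free when $s<r$. When $s=r$, only the pairs on $L_r$ with $t>0$ are free. Hence $I_{M_0}=\{(b_0,0)\}$ and

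$$G=(\mathbb Zb_1+\dots+\mathbb Zb_{r-1})\times\mathbb Z^r .$$

To compute $\boldsymbol\chi$, apply Theorem 3.2 to $\ell(X)=X-A$, where $\|A\|<1$ and $A$ has singular values $\alpha_1>\dots>\alpha_p>0$. The singular points on $M_s$ are the partial sums $A_J$ of its singular value decomposition, with $|J|=s$. At $A_J$, the Hessian of $\frac12\|X-A\|^2$ on $M_s$ has eigenvalues $1\pm\alpha_j/\alpha_i$ for $i\in J$, $j\notin J$, and all its other eigenvalues are $1$ (see [14]). The sum of the indices on $M_s$ is thus

$$g_s=\sum_{|J|=s}(-1)^{\#\{(i,j)\,\mid\, i\in J,\ j\notin J,\ j<i\}}.$$

This is the Gaussian binomial coefficient evaluated at $-1$. It is $0$ if $p$ is even and $s$ is odd, and it is $\binom{\lfloor p/2\rfloor}{\lfloor s/2\rfloor}$ otherwise.

The singular points on $L_s$ are $\pm A_J/\|A_J\|$, with $t=1\mp\|A_J\|>0$. All the singular pairs are nondegenerate. Therefore the first block of $\boldsymbol\chi$ is $b_0+\sum_{s=1}^rg_sb_s$. Since $b_0,\dots,b_r$ form a basis, (4.1) holds exactly when $g_r\ne0$, that is, when $r(p-r)$ is even. □

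The integer structure of (4.1) matters even for epi-Lipschitzian sets.

**Example 5.5** Let $\varphi(z)=\operatorname{Re}(z^3)/|z|^2$ on $\mathbb C$, with $\varphi(0)=0$. The set

$$S_0=\{(z,w)\in\mathbb C^2\mid |z|^2+|w|^2+\varphi(z)\le1\}$$

is radially homeomorphic to a ball. Remove from it $h$ open balls with disjoint closures in its interior. The resulting set $S_h$ is epi-Lipschitzian and $\chi(S_h)=1-h$. So the Clarke version of (1.1) is always solvable exactly when $h\ne1$. In contrast, *$S_h$ has (E) exactly when $h$ is even.*

To see this, take as cells the interior $O$, the circle $\Gamma=\{z=0,\ |w|=1\}$, and the components $\phi$ of the rest of the boundary, which are smooth. As before, $I_\phi=\{e_\phi\}$. Near $\Gamma$, use the coordinates $\arg w$, $z$ and $t=1-|z|^2-|w|^2$. The set becomes $\{t\ge\varphi(z)\}$, so the partition is adapted. By local constancy, it suffices to compute $\mu_O$ for the nondegenerate covectors $\langle\xi,dz\rangle\pm dt$.

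With the minus sign, the lower half-link is star-shaped and $\mu_O=0$. With the plus sign, it has one contractible component for each arc of the unit circle on which $\varphi+\langle\xi,\cdot\rangle<0$. This function is odd, and its zeros on the circle are simple by nondegeneracy. So the number of arcs is odd and $\mu_O$ is even. The covectors $-dt$ and $dt$ are free and give $\mu_O=0$ and $\mu_O=-2$. Thus $G$ consists of all vectors with even $O$-coordinate, and (4.1) says that $1-h$ is odd.

## 6 Impossibility results for general objectives

We first show that no effective criterion covers all semialgebraic objectives.

**Theorem 6.1** *No algorithm decides whether $(S,f)$ has (E), given $n$, a compact semialgebraic set $S\subset\mathbb R^n$ described with integer coefficients, and a coordinate projection $f:\mathbb R^n\to\mathbb R^4$.*

**Proof.** By [4], the following problem is undecidable: given finite simplicial complexes $A\subset X$ and a simplicial map $h$ from $A$ to a fixed triangulated $2$-sphere, decide whether $h$ extends continuously to $X$.

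Realize $X$ with rational vertices. Identify $\mathbb R^4$ with the quaternions, with unit $\mathbf 1$ and unit sphere $\mathbb S^3$. By a fixed semialgebraic homeomorphism, regard $h$ as taking values in the imaginary unit quaternions. Let $S$ consist of the triples $(x,t,y)\in X\times[0,1]\times\mathbb S^3$ such that either $t=0$, or

$$x\in A\quad\text{and}\quad t\langle h(x),y\rangle\le\tfrac12\|y-\mathbf 1\|^2. \tag{6.1}$$

Put $f(x,t,y)=y$. These data are computable from $X$, $A$ and $h$. We claim that

$$\Lambda(x,t,y)=\begin{cases}\mathbb R\mathbf 1-\mathbb R_+h(x),&\text{if }x\in A\text{ and }y=\mathbf 1,\\ \mathbb Ry,&\text{otherwise.}\end{cases} \tag{6.2}$$

The line $\mathbb Ry$ always lies in $\Lambda_\varepsilon$. If $t=0$ or $y\ne\mathbf 1$, then $f$ maps every neighborhood of the point onto a neighborhood of $y$ in $\mathbb S^3$. Indeed, this is clear for $t=0$, and otherwise a small decrease of $t$ makes (6.1) strict. At these points, $\Lambda_\varepsilon$ lies within $\varepsilon$ of $\mathbb Ry$.

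At $(x,t,\mathbf 1)$ with $t>0$, every imaginary direction $v$ with $\langle h(x),v\rangle<0$ is feasible for $y$. So $\Lambda_\varepsilon$ lies within $\varepsilon$ of $\mathbb R\mathbf 1-\mathbb R_+h(x)$. It also contains this cone, because (6.1) and the continuity of $h$ give $\langle h(x),y'-\mathbf 1\rangle\le o(1)\|y'-\mathbf 1\|$ at nearby points $(x',t',y')\in S$. Passing to limits proves (6.2).

If $H$ extends $h$, then the quaternion product $\ell(x,t,y)=H(x)y$ avoids $\Lambda$ everywhere. Conversely, suppose that a continuous $\ell$ avoids $\Lambda$, and put $g(x)=\operatorname{Im}\ell(x,0,\mathbf 1)$. Then $g$ has no zero on $X$, and $g(x)\notin-\mathbb R_+h(x)$ on $A$. So $h$ is homotopic to the restriction of $g/\|g\|$, and it extends by the homotopy extension property. By Proposition 2.3, (E) fails exactly when $h$ extends. □

One may also fix the ordering and ask for existence for every objective. On convex bodies and for solid cones, this is possible only when a single weighted sum is compatible with all the cones.

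**Proposition 6.2** *Let $S\subset\mathbb R^n$, $n\ge2$, be compact and convex with nonempty interior. Let $K$ be a lower semicontinuous ordering map whose values have nonempty interior. Every continuous $f:S\to\mathbb R^m$ has a local weakly nondominated point if and only if $\bigcap_{x\in S}K(x)^*\ne\{0\}$.*

**Proof.** If $\lambda\ne0$ belongs to the intersection, any minimizer of $\langle\lambda,f\rangle$ is weakly nondominated.

Suppose that the intersection is $\{0\}$. The set $\Omega=\{(x,v)\mid v\in\operatorname{int}K(x)\}$ is open, by lower semicontinuity and convexity. By separation, there are distinct points $x_i\in\operatorname{int}S$ and vectors $v_i\in\operatorname{int}K(x_i)$ with $\sum v_i=0$. Choose a smooth embedded loop $\gamma:\mathbb R/\mathbb Z\to\operatorname{int}S$ through the $x_i$, with image $\Gamma$, and a smooth selection $k(x)\in\operatorname{int}K(x)$ near $S$.

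Let $\beta_i\ge0$ be smooth functions of integral one, supported near $\gamma^{-1}(x_i)$. For small supports and small $\eta>0$, the function

$$v(t)=\eta k(\gamma(t))+\sum_i\beta_i(t)v_i-\eta\beta_1(t)\int_0^1k(\gamma(s))\,ds$$

satisfies $v(t)\in\operatorname{int}K(\gamma(t))$ and has integral zero. So there is a smooth $f_0$ on $\mathbb R^n$ with $(f_0\circ\gamma)'=-v$. Define

$$f(x)=f_0(x)+\big(e^{T d(x,\Gamma)}-1\big)k(x).$$

Along $\gamma$, the derivative of $f$ is $-v$. From $\bar x\in S\setminus\Gamma$, move at unit speed toward a nearest point of $\Gamma$. The right derivative of $f$ is then $-Te^{Td(\bar x,\Gamma)}(k(\bar x)+O(1/T))$, uniformly in $\bar x$. For large $T$, every $\bar x\in S$ therefore starts a feasible curve along which the derivative of $f$ lies in $-\operatorname{int}K(\bar x)$. Since $\Omega$ is open, $\bar x$ is not local weakly nondominated. □

## 7 Final comments

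For a given ordering, local robust efficiency is stronger than local nondomination [11]. Proposition 2.3 shows that the difference disappears when existence is required for all ordering maps. It also shows that the Mordukhovich cone, which is a tool for necessary conditions in [11], is the exact object governing existence on outcome sets.

For compact semialgebraic problems with continuous objective and finite fibers, Theorem 4.3 settles this existence question. Theorem 6.1 rules out an effective extension to arbitrary fibers with four criteria. We have not treated the corresponding decision problem for two or three criteria, nor the existence of global nondominated points.

## References

[1] H. Ben-El-Mechaiekh, W. Kryszewski, *Equilibria of set-valued maps on nonconvex domains*, Transactions of the American Mathematical Society, 349 (1997), 4159–4179.

[2] P. Bernard, S. Suhr, *Lyapounov functions of closed cone fields: from Conley theory to time functions*, Communications in Mathematical Physics, 359 (2018), 467–498.

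[3] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner, *Extendability of continuous maps is undecidable*, Discrete and Computational Geometry, 51 (2014), 24–66.

[5] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern, *Fixed points and equilibria in nonconvex sets*, Nonlinear Analysis, 25 (1995), 145–161.

[6] B. Cornet, *Euler characteristic and fixed-point theorems*, Positivity, 6 (2002), 243–260.

[7] B. Cornet, M.-O. Czarnecki, *Necessary and sufficient conditions for the existence of (generalized) equilibria on a compact epi-Lipschitzian domain*, Communications on Applied Nonlinear Analysis, 7 (2000), 21–53.

[8] B. Cornet, M.-O. Czarnecki, *Existence of generalized equilibria*, Nonlinear Analysis, 44 (2001), 555–574.

[9] M. Durea, R. Strugariu, C. Tammer, *On set-valued optimization problems with variable ordering structure*, Journal of Global Optimization, 61 (2015), 745–767.

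[10] G. Eichfelder, *Variable Ordering Structures in Vector Optimization*, Springer, Heidelberg, 2014.

[11] E.-A. Florea, *Coderivative necessary optimality conditions for sharp and robust efficiencies in vector optimization with variable ordering structure*, Optimization, 65 (2016), 1417–1435.

[12] M. Goresky, R. MacPherson, *Stratified Morse Theory*, Springer, Berlin, 1988.

[13] P. Hartman, G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Mathematica, 115 (1966), 271–310.

[14] U. Helmke, M.A. Shayman, *Critical points of matrix least squares distance functions*, Linear Algebra and its Applications, 215 (1995), 1–19.

[15] M.W. Hirsch, *Differential Topology*, Springer, New York, 1976.

[16] M. Kashiwara, *Index theorem for constructible sheaves*, Astérisque, 130 (1985), 193–209.

[17] M. Kashiwara, P. Schapira, *Sheaves on Manifolds*, Springer, Berlin, 1990.

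[18] M.A. Khan, *The Mordukhovich normal cone and the foundations of welfare economics*, Journal of Public Economic Theory, 1 (1999), 309–338.

[19] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation, Vol. I: Basic Theory*, Springer, Berlin, 2006.

[20] N. Schofield, *Existence of equilibrium on a manifold*, Mathematics of Operations Research, 9 (1984), 545–557.

[21] S. Simon, *Champs totalement radiaux sur une structure de Thom–Mather*, Annales de l'Institut Fourier, 45 (1995), 1423–1447.
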